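# Exponential Hedging Duality from a Minimizing Sequence

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the duality of Delbaen/Grandits/Rheinländer/Samperi/Schweizer/Stricker between hedging with exponential utility and pricing with an entropic penalty. The price process is a locally bounded semimartingale having an equivalent local martingale measure of finite entropy. The claim $B$ satisfies $E[e^{(\alpha+\varepsilon)B}+e^{-\varepsilon B}]<\infty$ for some $\varepsilon>0$, where $\alpha$ is the risk aversion. We cover all three of their strategy spaces, with attainment in the two larger ones, and as in the work of Kabanov/Stricker we need no reverse Hölder inequality. The minimal entropy martingale measure is not an input to the proof. It arises from a minimizing sequence for the hedging problem, which converges by the parallelogram law. Doob's inequality then shows that the optimal gains process is a martingale under every local martingale measure of finite entropy.

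**Key words:** exponential utility, hedging, duality, relative entropy, minimal entropy martingale measure

**MSC 2020 Classification Numbers:** 91G10, 60G44, 60H05

## 0. Introduction

An agent who owes a random amount $B$ at time $T$ can offset part of this risk by trading in assets with discounted prices $X$. With initial capital $c$ and exponential utility, the agent's problem is to

$$\text{maximize } E\Big[1-e^{-\alpha\left(c+\int_0^T\vartheta\,dX-B\right)}\Big] \tag{0.1}$$

over a space of strategies $\vartheta$. Delbaen/Grandits/Rheinländer/Samperi/Schweizer/Stricker (2002), called DGRSSS below, showed that (0.1) is dual to the problem

$$\text{minimize } H(Q|P)-E_Q[\alpha B] \tag{0.2}$$

over local martingale measures $Q$ with finite relative entropy $H(Q|P)$. They take $X$ locally bounded, require one such $Q$ to be equivalent to $P$, and impose integrability on $B$. Their main result is that the duality holds for three different spaces of strategies. For two of these they also assume a reverse Hölder inequality, which Kabanov/Stricker (2002) showed to be superfluous.

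The purpose of this paper is a simpler proof of that result in its strong form. The established route first solves (0.2) and determines the structure of its solution. It then studies that solution at stopping times, and finally approximates the associated strategy by strategies with bounded gains. We go in the opposite direction. After the usual reduction to $B=0$, $\alpha=1$, $c=0$, let $(g_n)$ be final gains that minimize $E[e^{-g_n}]$ asymptotically among strategies with bounded gains. Three observations give the theorem.

1. The sequence $e^{-g_n/2}$ is Cauchy in $L^2(P)$, so that $e^{-g_n}$ has a limit $Y$ in $L^1(P)$.
2. Shifting $g_n$ shows that $Y/E[Y]$ is the density of a martingale measure $Q^*$. Rescaling $g_n$ shows that there is no duality gap.
3. The $g_n$ converge in $L^1(Q^*)$, so their limit is the final gain of a strategy. By Doob's inequality, the maximum of its gains process has an exponential moment under $Q^*$. This yields the martingale property under all the other measures.

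The only inputs beyond elementary martingale theory are standard properties of stochastic integrals, none of which involves entropy or utility.

Section 1 states the theorem and closes with a comparison to earlier proofs. Section 2 removes the claim and collects the stochastic calculus that we need. The proof is in section 3, and section 4 notes three by-products.

## 1. The key duality

Let $(\Omega,\mathcal F,P)$ carry a filtration $(\mathcal F_t)_{0\le t\le T}$ with the usual conditions, where $T\in(0,\infty]$. As in DGRSSS, time runs through the closed interval $[0,T]$. Martingales are therefore uniformly integrable, and localizing sequences increase stationarily to $T$. We fix an $\mathbb R^d$-valued semimartingale $X$ and assume that

$$X \text{ is locally bounded.} \tag{1.1}$$

We write $L(X)$ for the predictable $X$-integrable processes and $G(\vartheta):=\int\vartheta\,dX$ for the gains process of $\vartheta\in L(X)$, with $G_0(\vartheta)=0$.

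For probability measures $Q$ and $R$, set $H(Q|R):=E_Q[\log\frac{dQ}{dR}]$ if $Q\ll R$, and $H(Q|R):=\infty$ otherwise. Let $\mathbb P_a$ be the set of probability measures $Q\ll P$ under which $X$ is a local martingale. Let $\mathbb P_e$ consist of those $Q\in\mathbb P_a$ that are equivalent to $P$, and $\mathbb P_f$ of those with $H(Q|P)<\infty$. Our second assumption is

$$\mathbb P_f\cap\mathbb P_e\neq\emptyset. \tag{1.2}$$

Finally, we fix $\alpha>0$, $c\in\mathbb R$ and an $\mathcal F_T$-measurable random variable $B$ such that

$$E\big[e^{(\alpha+\varepsilon)B}+e^{-\varepsilon B}\big]<\infty\qquad\text{for some }\varepsilon>0. \tag{1.3}$$

This two-sided condition, used for instance in Becherer (2003), includes the case where $B$ is bounded from below and $E[e^{(\alpha+\varepsilon)B}]<\infty$. Define $P_B\approx P$ by

$$\frac{dP_B}{dP}:=c_B\,e^{\alpha B},\qquad c_B:=1/E[e^{\alpha B}].$$

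Denote by $Q^{E,B}$ the minimizer of $H(\,\cdot\,|P_B)$ over $\mathbb P_f$; its existence and uniqueness are part of the theorem. The three strategy spaces are

$$\begin{aligned}
\Theta_1&:=\{\vartheta\in L(X)\mid e^{-\alpha G_T(\vartheta)}\in L^1(P_B),\ G(\vartheta)\text{ is a }Q^{E,B}\text{-martingale}\},\\
\Theta_2&:=\{\vartheta\in L(X)\mid e^{-\alpha G_T(\vartheta)}\in L^1(P_B),\ G(\vartheta)\text{ is a }Q\text{-martingale for each }Q\in\mathbb P_f\},\\
\Theta_3&:=\{\vartheta\in L(X)\mid G(\vartheta)\text{ is uniformly bounded}\}.
\end{aligned}$$

**Theorem 1.** *Suppose that (1.1), (1.2) and (1.3) hold.*

*(a) The minimizer $Q^{E,B}$ exists, is unique and is equivalent to $P$. There are a constant $c_{E,B}>0$ and $\vartheta^{E,B}\in L(X)$ such that*

$$\frac{dQ^{E,B}}{dP_B}=c_{E,B}\,e^{G_T(\vartheta^{E,B})}$$

*and $G(\vartheta^{E,B})$ is a $Q$-martingale for each $Q\in\mathbb P_f$.*

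*(b) For $i=1,2,3$,*

$$\sup_{\vartheta\in\Theta_i}E\Big[1-e^{-\alpha(c+G_T(\vartheta)-B)}\Big]=1-\exp\Big(-\inf_{Q\in\mathbb P_f}\big(H(Q|P)+\alpha c-E_Q[\alpha B]\big)\Big). \tag{1.4}$$

*(c) The infimum in (1.4) is attained by $Q^{E,B}$. For $i=1,2$, the supremum is attained by $-\frac1\alpha\vartheta^{E,B}\in\Theta_i$.*

Parts (b) and (c) contain Theorems 1, 2 and 3 of DGRSSS, without their reverse Hölder assumption. They define $\vartheta^{E,B}$ by the density formula in (a) and the requirement that $G(\vartheta^{E,B})$ be a $Q^{E,B}$-martingale. This determines $G(\vartheta^{E,B})$, because taking logarithms and expectations gives $\log c_{E,B}=H(Q^{E,B}|P_B)$. So their optimizer has the same gains process as ours.

**Remark.** Theorem 1 is known, and our contribution is its proof. We describe here the earlier arguments and what we take from them.

DGRSSS import the existence of $Q^{E,B}$, its equivalence to $P$ and the form of its density from Frittelli (2000) and Grandits/Rheinländer (2002), who build on Csiszár (1975). For $\Theta_2$ they add a pasting argument for martingale measures, two-sided estimates for the density process, an inequality of Csiszár and a maximal inequality of Barron. For $\Theta_3$ they add a two-stage approximation in the semimartingale topology. We keep their passage from $P$ to $P_B$ and their verification by Jensen's inequality. From their Lemma 6 we take the idea of combining a one-sided bound with the Ansel–Stricker lemma.

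Kabanov/Stricker (2002) is the closest earlier work, since it obtains the conclusions for $\Theta_2$ and $\Theta_3$ without a reverse Hölder inequality. It also starts from the dual minimizer, and uses its optimality at stopping times. A dynamic argument of this kind underlies the supermartingale property proved for more general utilities in Schachermayer (2003).

Bellini/Frittelli (2002) obtain the equality of values, for gains bounded from below, from abstract convex duality. Biagini/Černý (2011) work, as we do, with an optimizing sequence of well-behaved strategies. They treat general utilities through Orlicz spaces and the dual minimizer, and obtain a supermartingale property. Rásonyi (2018) finds an optimizer in the supermartingale class without a dual problem, by a Komlós-type theorem in Orlicz spaces and a closure theorem for stochastic integrals.

Several of our steps have classical models. Using marginal exponential utility as a martingale density goes back at least to Rogers (1994). The parallelogram argument is that of the Hilbert space projection theorem. Csiszár (1975) uses an entropy version of it on the side of measures, and inequality (3.3) below is his. Convergence of exponential densities along optimizing sequences is studied for families on $\mathbb R^d$ in Csiszár/Matúš (2008). Related approximations in $L^1(Q^*)$, starting from a known $Q^*$, appear in Nutz/Wiesel/Zhao (2023). Lemma 3 is due to Yor (1978).

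Compared with these proofs of the duality, ours needs no prior solution of the dual problem, no separation or minimax theorem, no compactness theorem and no dynamic programming. No approximation step is needed for $\Theta_3$ either, because that is where we begin. Everything we use about entropy minimization is proved in section 3.

## 2. Reducing the problem

We first record an elementary inequality. For $z,y\ge0$, put

$$\Phi(z,y):=z\log\frac zy-z+y,$$

with $\Phi(0,y):=y$ and $\Phi(z,0):=\infty$ for $z>0$. Then $\Phi\ge0$ because $\log x\le x-1$, and $\Phi(z,\cdot)$ is continuous with values in $[0,\infty]$. If $H(Q|R)<\infty$ and $f$ is bounded from below, integrating $\Phi(\frac{dQ}{dR},e^f)\ge0$ under $R$ gives Young's inequality

$$E_Q[f]\le H(Q|R)-1+E_R[e^f]. \tag{2.1}$$

Now we remove $B$. Both $e^{\varepsilon|B|}$ and $e^{\alpha B+\varepsilon|B|}$ are at most $e^{(\alpha+\varepsilon)B}+e^{-\varepsilon B}$, so $e^{\varepsilon|B|}$ is integrable under $P$ and under $P_B$. By (2.1), $B\in L^1(Q)$ as soon as one of $H(Q|P)$ and $H(Q|P_B)$ is finite. Since

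$$\log\frac{dQ}{dP}=\log\frac{dQ}{dP_B}+\log c_B+\alpha B,$$

the two entropies are finite together. Thus $\mathbb P_f$ is the same for $P$ and $P_B$, and

$$H(Q|P)-E_Q[\alpha B]=H(Q|P_B)+\log c_B\qquad\text{for }Q\in\mathbb P_f.$$

On the primal side,

$$E\big[e^{-\alpha(c+G_T(\vartheta)-B)}\big]=c_B^{-1}e^{-\alpha c}\,E_{P_B}\big[e^{-G_T(\alpha\vartheta)}\big].$$

The factor $c_B^{-1}e^{-\alpha c}$ therefore appears on both sides of (1.4). Replacing $P$ by $P_B$ and $\vartheta$ by $\alpha\vartheta$, we may assume until the end of section 3 that

$$B=0,\qquad\alpha=1,\qquad c=0.$$

Next we list what we use about stochastic integrals. Integrability with respect to $X$ is a local property. Integrability and the integral itself are preserved when $P$ is replaced by $Q\ll P$; see Shiryaev/Cherny (2002). In addition, the following two facts hold for every $Q\in\mathbb P_a$.

**(F1)** *If $\vartheta\in L(X)$ and $\sup_tG_t(\vartheta)\in L^1(Q)$, then $G(\vartheta)$ is a local $Q$-martingale, and hence a $Q$-submartingale by Fatou's lemma.* This is the Ansel–Stricker lemma; see Proposition 3.3 of Ansel/Stricker (1994), or De Donno/Pratelli (2007). In particular, $G(\vartheta)$ is a $Q$-martingale for $\vartheta\in\Theta_3$, so that $\Theta_3\subseteq\Theta_2$.

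**(F2)** *Let $\mathcal H^1(Q)$ be the space of $Q$-martingales $N$ with finite norm $E_Q[\sup_t|N_t|]$. The stochastic integrals with respect to $X$ that lie in $\mathcal H^1(Q)$ form a closed subspace.* This belongs to the construction of the vector stochastic integral; see Theorem 4.60 of Jacod (1979).

Let $K:=\{G_T(\vartheta)\mid\vartheta\in\Theta_3\}$. This is a linear space of bounded random variables. The next two lemmas are standard, and we include their short proofs.

**Lemma 2.** *Assume (1.1). A probability measure $Q\ll P$ is in $\mathbb P_a$ if and only if $E_Q[k]=0$ for all $k\in K$.*

**Proof.** Necessity follows from (F1). For sufficiency, choose a localizing sequence $(\sigma_m)$ such that each $X^{\sigma_m}$ is bounded. For $s<t$ and $A\in\mathcal F_s$, holding $I_A$ units of asset $i$ during $]\!]s\wedge\sigma_m,t\wedge\sigma_m]\!]$ is a strategy in $\Theta_3$. Hence $E_Q[I_A(X^i_{t\wedge\sigma_m}-X^i_{s\wedge\sigma_m})]=0$, and $X^{\sigma_m}$ is a $Q$-martingale. **q.e.d.**

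**Lemma 3.** *Let $Q\in\mathbb P_e$, and let $g$ be the limit in $L^1(Q)$ of $G_T(\vartheta^n)$ with $\vartheta^n\in\Theta_3$. Then the martingale $N_t:=E_Q[g|\mathcal F_t]$ equals $G(\vartheta)$ for some $\vartheta\in L(X)$.*

**Proof.** Along a subsequence, the martingales $D^n:=N-G(\vartheta^n)$ satisfy $E_Q[|D^n_T|]\le4^{-n}$. Put $\tau_n:=\inf\{t\mid|D^n_t|>2^{-n}\}\wedge T$. Doob's maximal inequality and optional sampling give

$$Q[\tau_n<T]\le2^{-n},\qquad E_Q\Big[\sup_{t\le\tau_n}|D^n_t|\Big]\le2^{-n}+E_Q\big[|D^n_{\tau_n}|\big]\le2^{-n}+4^{-n}.$$

By the first bound, the stopping times $\varrho_m:=\inf_{n\ge m}\tau_n$ increase stationarily to $T$. By the second, $G(\vartheta^n)^{\varrho_m}\to N^{\varrho_m}$ in $\mathcal H^1(Q)$ as $n\to\infty$. So $N^{\varrho_m}=G(\xi^m)$ for some $\xi^m\in L(X)$ by (F2). With $\varrho_0:=0$, take $\vartheta:=\sum_{m\ge1}\xi^mI_{]\!]\varrho_{m-1},\varrho_m]\!]}$. **q.e.d.**

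## 3. Proof of Theorem 1

Set

$$v:=\inf_{k\in K}E[e^{-k}]\le1,$$

and fix any sequence $(g_n)$ in $K$ with $E[e^{-g_n}]\to v$. Our first result settles the duality for $\Theta_3$.

**Proposition 4.** *Assume (1.1) and $\mathbb P_f\ne\emptyset$. Then $v>0$, and $e^{-g_n}$ converges in $L^1(P)$ to some $Y\ge0$. The measure $Q^*$ with density $dQ^*/dP:=Y/v$ is in $\mathbb P_f$, and*

$$H(Q^*|P)=-\log v. \tag{3.1}$$

**Proof.** 1) Take $Q\in\mathbb P_f$ and $k\in K$. Applying (2.1) with $R=P$ and $f=H(Q|P)-k$ gives $E[e^{-k}]\ge e^{-H(Q|P)}$. Hence

$$v\ge e^{-H(Q|P)}>0\qquad\text{for all }Q\in\mathbb P_f. \tag{3.2}$$

Because $\frac12(g_n+g_m)$ is in $K$,

$$E\Big[\big(e^{-g_n/2}-e^{-g_m/2}\big)^2\Big]\le E[e^{-g_n}]+E[e^{-g_m}]-2v\longrightarrow0\qquad\text{as }n,m\to\infty.$$

So $e^{-g_n/2}$ converges in $L^2(P)$, and $e^{-g_n}$ converges in $L^1(P)$ to some $Y\ge0$ with $E[Y]=v$.

2) Let $0<\lambda\le1$ and $k\in K$. Since $|a^\lambda-b^\lambda|\le|a-b|^\lambda$ for $a,b\ge0$, Jensen's inequality shows that $e^{-\lambda g_n}\to Y^\lambda$ in $L^1(P)$. As $\lambda g_n+k$ is in $K$ and $k$ is bounded, we obtain

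$$E\big[Y^\lambda e^{-k}\big]\ge v=E[Y].$$

We use this inequality twice.

First take $\lambda=1$. The function $s\mapsto E[Ye^{-sk}]$ on $\mathbb R$ is then minimal at $0$, so that $E[Yk]=0$. By Lemma 2, $Q^*\in\mathbb P_a$.

Next take $k=0$ and $\lambda<1$. The integrable random variables $(Y-Y^\lambda)/(1-\lambda)$ then have nonpositive expectation. By convexity of $\lambda\mapsto Y^\lambda$, they increase to $Y\log Y$ as $\lambda\uparrow1$. Monotone convergence yields $E[Y\log Y]\le0$, and so

$$H(Q^*|P)=\tfrac1vE[Y\log Y]-\log v\le-\log v.$$

Thus $Q^*\in\mathbb P_f$, and (3.2) gives the reverse inequality. **q.e.d.**

The second result produces the optimal strategy.

**Proposition 5.** *Assume (1.1) and (1.2). Then*

$$H(Q|Q^*)\le H(Q|P)-H(Q^*|P)\qquad\text{for all }Q\in\mathbb P_f. \tag{3.3}$$

*Moreover, $Y=e^{-G_T(\vartheta^*)}$ for some $\vartheta^*\in L(X)$ such that $G(\vartheta^*)$ is a $Q$-martingale for each $Q\in\mathbb P_f$.*

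**Proof.** 1) Let $Q\in\mathbb P_f$ have density $Z$ with respect to $P$. Because $E_Q[g_n]=0$,

$$E\big[\Phi(Z,e^{-g_n}/v)\big]=H(Q|P)+\log v-1+\tfrac1vE[e^{-g_n}]\longrightarrow H(Q|P)+\log v.$$

On the other hand, $E[\Phi(Z,Y/v)]=H(Q|Q^*)$, both sides being infinite unless $Q\ll Q^*$. Fatou's lemma along an almost surely convergent subsequence, together with (3.1), gives (3.3).

In particular, $Q\ll Q^*$ for all $Q\in\mathbb P_f$. By (1.2), $Q^*$ is therefore equivalent to $P$, and $g:=-\log Y$ is finite. For $Q\in\mathbb P_f$ we have, $Q$-almost surely,

$$g=\log\frac{dQ}{dQ^*}-\log\frac{dQ}{dP}+H(Q^*|P).$$

So $g\in L^1(Q)$, and by (3.3)

$$E_Q[g]=H(Q|Q^*)-H(Q|P)+H(Q^*|P)\le0,\qquad\text{with equality for }Q=Q^*. \tag{3.4}$$

2) Since $E_{Q^*}[g-g_n]=0$ and $x^+\le|e^x-1|$,

$$E_{Q^*}\big[|g-g_n|\big]=2E_{Q^*}\big[(g-g_n)^+\big]\le2E_{Q^*}\big[|e^{g-g_n}-1|\big]=\tfrac2vE\big[|e^{-g_n}-Y|\big]\longrightarrow0.$$

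Lemma 3 provides $\vartheta^*\in L(X)$ such that $G(\vartheta^*)$ is a $Q^*$-martingale with final value $g$.

3) Put $S:=\sup_tG_t(\vartheta^*)\ge0$. We have $E_{Q^*}[e^g]=1/v$, so $e^{G(\vartheta^*)/2}$ is a square-integrable nonnegative $Q^*$-submartingale. Doob's $L^2$-inequality gives

$$E_{Q^*}[e^S]\le4E_{Q^*}[e^g]=4/v. \tag{3.5}$$

Now let $Q\in\mathbb P_f$. Then $H(Q|Q^*)<\infty$ by (3.3), so (2.1) with $R=Q^*$ shows that $S\in L^1(Q)$. By (F1), $G(\vartheta^*)$ is a $Q$-submartingale. It starts at $0$, and its final expectation is at most $0$ by (3.4). Hence it is a $Q$-martingale. **q.e.d.**

**Proof of Theorem 1.** By section 2, we may take $B=0$, $\alpha=1$ and $c=0$. By (3.3), $Q^*$ is the unique minimizer of $H(\,\cdot\,|P)$ over $\mathbb P_f$. Propositions 4 and 5 therefore give (a), with

$$Q^{E,B}=Q^*,\qquad c_{E,B}=1/v,\qquad\vartheta^{E,B}=-\vartheta^*.$$

The infimum in (1.4) is attained by $Q^*$, and the right-hand side equals $1-v$ by (3.1). For $i=3$, the left-hand side equals $1-v$ by the definition of $v$.

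For $\vartheta\in\Theta_1$, both $g$ and $G_T(\vartheta)$ have expectation $0$ under $Q^*$, and Jensen's inequality yields

$$E\big[e^{-G_T(\vartheta)}\big]=v\,E_{Q^*}\big[e^{g-G_T(\vartheta)}\big]\ge v.$$

Equality holds for $\vartheta^*$, which lies in $\Theta_2\subseteq\Theta_1$ by Proposition 5. This proves (b) and (c) for $i=1,2$. **q.e.d.**

## 4. Complements

We return to general $B$, $\alpha$ and $c$ under (1.1)–(1.3). The proof gives three further facts without extra work.

### 4.1. Smaller strategy spaces

Proposition 4 uses only that $K$ is a linear space of bounded random variables for which Lemma 2 holds. So (1.4) remains true if $\Theta_3$ is replaced by the linear span of the buy-and-hold strategies in the proof of Lemma 2. That simple strategies suffice is known from Stricker (2003) and Biagini/Černý (2011).

### 4.2. The Pythagorean identity

Once $G(\vartheta^*)$ is known to be a $Q$-martingale, (3.4) is an equality for every $Q\in\mathbb P_f$. We thus recover the identity

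$$H(Q|P_B)=H(Q|Q^{E,B})+H(Q^{E,B}|P_B)\qquad\text{for all }Q\in\mathbb P_f.$$

### 4.3. A bound on the final drawdown

Let $\bar\vartheta:=-\frac1\alpha\vartheta^{E,B}$ be the optimal hedging strategy. Written under $P_B$, the estimate (3.5) reads

$$E_{P_B}\Big[\exp\Big(\alpha\Big(\sup_{0\le t\le T}G_t(\bar\vartheta)-G_T(\bar\vartheta)\Big)\Big)\Big]\le4.$$

The constant depends neither on the market nor on the claim.
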